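\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\epsilon}

\title{A Sharp Computational Threshold for Learning Gaussian Halfspaces\\ with Random Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples an efficient algorithm needs to learn a general halfspace over the $d$-dimensional Gaussian when each label is flipped with probability $\eta$. For constant $\eta$ and a target whose rarer class has mass $p$, Diakonikolas, Diakonikolas, Kane, Wang and Zarifis placed the answer between $\sqrt d/p^2$ and $d/p^2$, and asked to close the gap. We close it and identify the leading constant. Let
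\[
n^*=\frac{\eta(1-\eta)}{(1-2\eta)^2}\cdot\frac{d}{4e\,p^2\log^2(1/p)} .
\]
For any fixed $\zeta>0$, we give a linear-time algorithm that reaches excess error $\eps$ from $(1+\zeta)n^*+O(d/((1-2\eta)\eps))$ samples. With $(1-\zeta)n^*$ samples and small $p$, no predictor of degree $d^{1/20}$ in the labels does noticeably better than a constant, however it depends on the unlabeled points. We also prove a Statistical Query (SQ) lower bound that is linear in $d$.
\end{abstract}

\section{Introduction}

A halfspace is a classifier $f(x)=\sign(v\cdot x-t)$, specified by a unit vector $v\in\R^d$ and a threshold $t\in\R$. Under Random Classification Noise (RCN)~\cite{AL88}, the learner sees each label flipped independently with probability $\eta<1/2$. Polynomial-time learners for this model have been known since the 1990s~\cite{BFKV98}. The number of samples that such learners need is less well understood, even for Gaussian examples.

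\paragraph{Learning Gaussian Halfspaces with RCN.}
Fix $\eta$ for the moment. With unbounded computation, excess error $\eps$ costs $\widetilde\Theta(d/\eps)$ samples, and this rate is attained efficiently when $t=0$~\cite{YZ17}. Diakonikolas, Diakonikolas, Kane, Wang and Zarifis~\cite{DDKWZ23} discovered that the picture changes when one class has small mass $p$. Their efficient learner takes $\widetilde O(d/\eps+d/\max\{p,\eps\}^2)$ samples, and they proved a lower bound of roughly $\sqrt d/p^2$ for SQ algorithms and low-degree tests. They also observed that $\widetilde O(\sqrt d/p^2)$ samples suffice to \emph{detect} the halfspace, and left the remaining factor $\sqrt d$ as an open problem.
\begin{center}
\emph{At what sample size does a biased Gaussian halfspace with RCN\\ become efficiently learnable?}
\end{center}
We show that the dependence on $d$ is linear in both models of computation. We then locate the transition to within a factor $1+o(1)$, by giving an improved algorithm and a low-degree lower bound that meet.

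\subsection{Our Results}

\begin{definition}[Learning Gaussian Halfspaces with RCN]\label{def:problem}
A sample is a pair $(x,y)$ with $x\sim\cN(0,I_d)$, where $y$ is the value $f(x)$ of an unknown halfspace, flipped independently with probability $\eta\in(0,1/2)$. The \emph{error} of a hypothesis $h$ is $\Pr[h(x)\ne y]$. The \emph{bias} of $f$ is $p=\min_{b=\pm1}\Pr[f(x)=b]$.
\end{definition}

Logarithms are natural. Throughout, we write
\[
\beta=1-2\eta,\qquad \nu=\frac{\eta(1-\eta)}{\beta^2},\qquad n^*(p)=\frac{\nu d}{4e\,p^2\log^2(1/p)} .
\]

\begin{theorem}[Main Algorithmic Result]\label{thm:alg}
For every $\zeta\in(0,1)$ there is an algorithm that takes $\eta$ and $\eps\in(0,\beta/2]$ as input and has the following guarantee. Let $\bar p=\max\{p,\eps/\beta\}$, and suppose that $d\ge\log^3(1/\bar p)$. With probability at least $1-\zeta$, the algorithm draws at most
\[
N=(1+\zeta)\,n^*(\bar p)+O_\zeta\Big(\frac{d}{\beta\eps}\Big)
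\]
samples, runs in time $O_\zeta(dN)$, and returns a halfspace with error at most $\eta+\eps$.
\end{theorem}

The algorithm is not told $p$. Like the main algorithm of~\cite{DDKWZ23}, it is told $\eta$. Remark~\ref{rem:general} covers smaller $d$ and higher confidence. The initialization in~\cite{DDKWZ23} draws on the order of $d\log(1/\bar p)/(\beta\bar p)^2$ samples, so our first term saves a factor of order $\log^3(1/\bar p)/\eta$. Our second term has no logarithmic factors, and the running time drops from $O(dN/\eps^2)$ to linear in the size of the input.

\paragraph{The SQ Model.}
An SQ algorithm~\cite{Kea98,FGRVX17} has no samples. It adaptively submits functions $q(x,y)\in[-1,1]$ to the oracle $\mathrm{VSTAT}(u)$, which may return any number within $\max\{1/u,\sqrt{\Var[q]/u}\}$ of $\E[q]$. The parameter $u$ plays the role of the sample size.

\begin{theorem}[SQ Lower Bound]\label{thm:sq}
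There is an absolute constant $c>0$ such that the following holds for all large $d$. Let $\eta\in(0,1/2)$, $e^{-\sqrt d}\le p\le1/2$ and $2\le Q\le\exp(cd/\log(d/p))$. Suppose that an SQ algorithm makes at most $Q$ queries to $\mathrm{VSTAT}(u)$ and, for every target of bias $p$, achieves error at most $\eta+\beta p/2$ with probability at least $1/10$. Then
\[
u\ \ge\ \frac{c\,\nu d}{p^2\log(1/p)\log Q}.
\]
\end{theorem}

For $Q=2^{d^a}$ this is $\widetilde\Omega(\nu d^{1-a}/p^2)$. The bound in~\cite{DDKWZ23} is $\widetilde\Omega(d^{1/2-a}/p^2)$, for $\eta=1/3$. When $Q$ is polynomial in $1/p$, our bound is $\Omega(n^*(p))$.

\paragraph{The Low-Degree Model.}
To see the exact constant we use low-degree estimation~\cite{SW22}. We ask for the clean label of a fresh point, so the bound also applies to improper learners.

\begin{definition}[Low-Degree Prediction]\label{def:ld}
Given $p$, let $t$ satisfy $\Pr[\cN(0,1)\ge t]=p$. Draw $w\sim\cN(0,I_d/d)$, then $n$ samples $(x_i,y_i)$ with target $\sign(w\cdot x-t)$, and a test point $x_0\sim\cN(0,I_d)$. Put $H_i=\one\{w\cdot x_i\ge t\}$. A \emph{predictor of label degree $D$} is a square-integrable polynomial $F$ of degree at most $D$ in $y_1,\dots,y_n$ whose coefficients are arbitrary measurable functions of $x_0,\dots,x_n$.
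\end{definition}

This class contains every degree-$D$ polynomial of the data. It also contains every square-integrable sum of functions that each read $x_0$ and at most $D$ samples.

\begin{theorem}[Sharp Low-Degree Lower Bound]\label{thm:ld}
For every $\zeta\in(0,1)$ there are $p_0,C>0$ such that the following holds. Let $\eta\in(0,1/2)$, $\exp(-d^{1/20})\le p\le p_0$ and $n\le(1-\zeta)n^*(p)$. Then every predictor $F$ of label degree at most $d^{1/20}$ satisfies
\[
\E[(F-H_0)^2]\ \ge\ \E[H_0]-Cp^2 .
\]
\end{theorem}

In this range, concentration of $\|w\|$ shows that, as $p\to0$, the target has bias $(1+o(1))p$ with probability $1-o(p)$. The predictor $F=0$ has squared error $\E[H_0]\sim p$, so the theorem says that it is optimal up to a factor $1-O(p)$. Now take $\eps=\beta p/10$ in Theorem~\ref{thm:alg}. Its second term is $o(n^*)$ whenever $\eta\gg p\log^2(1/p)$, and in particular for constant $\eta$. Thus a linear-time algorithm succeeds just above $n^*$, and low-degree predictors fail just below it.

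\subsection{Our Techniques}

\paragraph{Upper Bound.}
Almost all samples are spent on finding a direction whose correlation with $v$ is a large multiple of $1/t$. Along a direction with correlation $\sqrt s/t$, the rare class looks like $\cN(\sqrt s,1)$ and the other class like $\cN(0,1)$. Weighting the samples by the likelihood ratio multiplies the signal-to-noise ratio of their label-weighted average by $e^s$. If samples could be reused freely, we would get the recursion $s\mapsto\lambda e^s$ with $\lambda\approx n/(en^*)$. It diverges exactly when $\lambda>1/e$.

We realize this recursion by message passing. Here $n/d\to\infty$ and the signal vanishes, so the usual state evolution theorems do not apply as stated. We orthogonalize the iterates on both sides of the data matrix, which makes all error terms small enough for a direct proof. Once $s$ is large, fresh samples finish the job cheaply. The last stage is an importance-weighted Newton step that updates the direction and the threshold together, and so avoids a grid search over thresholds.

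\paragraph{SQ Lower Bound.}
Pairwise correlations stop at $\sqrt d$ because two random directions have inner product about $1/\sqrt d$. These inner products have random signs, however. Over any subset of the hypercube of density $e^{-L}$, their average is only $O(L/d)$. We use small-set expansion to obtain this cancellation for all relevant Hermite degrees at once.

\paragraph{Low-Degree Lower Bound.}
Detection is easy well below $n^*$, so we must treat prediction directly. After conditioning on the unlabeled points, the advantage of a predictor is bounded by joint cumulants of the clean labels. These expand over connected multigraphs. We show that the trees are nearly orthogonal and dominate the other graphs. Counting trees produces the constant $e$.

\subsection{Related and Prior Work}

The closest work is~\cite{DDKWZ23}. We keep its plan of a bias estimate, a warm start and refinement in a band, and we use the same Hermite expansion in the SQ bound. Mazumdar, Mukherjee and Vardhan~\cite{MMV26} recently obtained a warm start from $\widetilde O(d/p)$ samples when the noise decays away from the boundary or when $\eta=O(p)$. They list~\cite{DDKWZ23} as the best known learner from RCN samples alone. Localization near the current boundary was developed in~\cite{ABL17}, and for biased halfspaces in~\cite{DKS18,DKM24}.

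The recursion $s\mapsto\lambda e^s$ and its threshold $1/e$ appear for planted clique~\cite{DM15} and planted submatrix~\cite{HWX18}. Sohn and Wein~\cite{SW25} proved the matching low-degree bound for planted submatrix, where trees also dominate. The form of Theorem~\ref{thm:ld} is modeled on their result. Our reduction to cumulants is that of Schramm and Wein~\cite{SW22}, applied conditionally on the points.

We analyze message passing by Gaussian conditioning~\cite{Bol14,BM11}, and use martingale increments as nonlinearities in the spirit of~\cite{Mon19}. For message passing in single-index models with $n/d$ fixed, see~\cite{BKMMZ19,DKLM26}. Averaging correlations over sets of targets goes back to~\cite{FGRVX17}. SQ bounds that go beyond pairwise correlations, through hypercontractivity or moment estimates, appear in~\cite{DH21,DKRS23}.

\subsection{Preliminaries}

Norms are Euclidean for vectors and $L^2$ for functions. We write $\theta(w,v)$ for an angle; an upper bound on $\tan\theta(w,v)$ includes the assertion that the angle is acute. The symbols $o_P$ and $O_P$ denote bounds in probability. We count the two constant classifiers as halfspaces.

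Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $p=\bar\Phi(t)$. Then $tp\le\varphi(t)\le(t+1/t)p$ for $t>0$, and $\varphi(t)=\Theta((1+|t|)p)$ for $t\ge-1$. For $t\ge0$ we have $t^2\le2\log(1/p)$, with ratio tending to $1$ as $p\to0$. Hence
\begin{equation}\label{eq:nstar}
n^*(p)\sim\frac{\nu d}{e\,t^2\varphi(t)^2}\qquad(p\to0).
\end{equation}

Put $H(x)=\one\{v\cdot x\ge t\}$ and $Y=\frac12+\frac{y}{2\beta}$. Then
\begin{equation}\label{eq:Y}
\E[Y\mid x]=H(x),\qquad \Var[Y\mid x]=\nu,\qquad Y^2\le\beta^{-2}=1+4\nu .
\end{equation}
The error of $h$ equals $\eta+\beta\Pr[h\ne f]$. So it suffices to achieve $\Pr[h\neq f]\le\eps':=\eps/\beta$.

Let $\He_m(s)=\E(s+iG)^m$, with $G\sim\cN(0,1)$, be the monic Hermite polynomials. Minkowski's inequality and $(\E|G|^m)^{2/m}\le m$ give, for $m\ge2$,
\begin{equation}\label{eq:He}
|\He_m(s)|\le(s^2+m)^{m/2}.
\end{equation}
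The cases $m\le1$ are immediate.

\section{Efficiently Learning Gaussian Halfspaces}\label{sec:alg}

This section proves Theorem~\ref{thm:alg}. Each step below draws fresh samples.

\begin{quote}
\textbf{Main Algorithm.}
\begin{enumerate}
\item Estimate the bias, and stop if a constant hypothesis suffices (Lemma~\ref{lem:bias}).
\item Find a unit vector $w$ with $w\cdot v\ge A/t$, for a large constant $A$ (Lemma~\ref{lem:amp}).
\item Improve $w$ by filtered averaging until $\tan\theta(w,v)\le5/t$ (Lemma~\ref{lem:filter}).
\item Refine the direction and the threshold together (Lemma~\ref{lem:opt}).
\end{enumerate}
\end{quote}

\subsection{Initialization Procedure}

The first step is a routine doubling search, analyzed in Appendix~\ref{app:bias}. Let $c_0>0$ be a sufficiently small absolute constant.

\begin{lemma}[Estimating the Bias]\label{lem:bias}
In the setting of Theorem~\ref{thm:alg}, there is a procedure that, with probability at least $1-\zeta/10$, uses at most $(\zeta/10)n^*(\bar p)+O_\zeta(d/(\beta\eps))$ samples and does one of the following.
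\begin{enumerate}
\item[(a)] It outputs a constant hypothesis with error at most $\eta+\eps$.
\item[(b)] It possibly swaps the names of the labels, and outputs $\hat p\le1/2$ such that both $\Pr[f=1]$ and $\bar p$ lie in $(1\pm\alpha)\hat p$, where $\alpha=c_0(\log_2(1/\hat p))^{-1/4}$.
\end{enumerate}
\end{lemma}

For the rest of this section we assume outcome (b). We write $p$ for $\Pr[f=1]=\bar\Phi(t)$ and set $\hat t=\bar\Phi^{-1}(\hat p)$. Then $t\ge-1$ and $|\hat t-t|=O(\alpha/(1+|t|))$.

Next we choose the nonlinearities for message passing. Let $G_1,G_2,\dots$ be independent standard normals.

\begin{claim}\label{clm:psi}
Fix $\lambda>1/e$ and $A\ge1$. There are $K$ and bounded Lipschitz functions $\psi_j:\R^{j-1}\to\R$, $j\le K$, with $\psi_1=1$, such that the variables $\psi_j(G_1,\dots,G_{j-1})$ are orthonormal and the numbers
\[
m_j=\sqrt\lambda\;\E\,\psi_j(G_1+m_1,\dots,G_{j-1}+m_{j-1})
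\]
satisfy $\|m\|>A$.
\end{claim}

\begin{proof}
Put $s_j=\sum_{l\le j}m_l^2$ and $L_j=\exp(\sum_{l\le j}m_lG_l-s_j/2)$, with $s_0=0$ and $L_0=1$. Then $(L_j)$ is a martingale, $\E L_j^2=e^{s_j}$, and $m_j=\sqrt\lambda\,\E[\psi_jL_{j-1}]$.

First drop the requirement that $\psi_j$ be bounded and Lipschitz, and take $\psi_{j+1}=(L_j-L_{j-1})/\|L_j-L_{j-1}\|$. Together with $\psi_1=1$ these are orthonormal. They give $m_1^2=\lambda$ and $m_{j+1}^2=\lambda(e^{s_j}-e^{s_{j-1}})$. Summing, $s_{j+1}=\lambda e^{s_j}\ge e\lambda s_j$. Hence $s_K>A^2$ for some $K$.

Now approximate each $\psi_j$ in $L^2$ by a bounded Lipschitz function of the same variables, and apply Gram--Schmidt in order. The vector $m$ depends continuously on $\psi_1,\dots,\psi_K\in L^2$, so a close enough approximation keeps $\|m\|>A$.
\end{proof}

Let $X\in\R^{n\times d}$ have the sample points as rows, and let $\tilde y\in\R^n$ have entries $Y_i/\sqrt\nu$. Functions act on vectors entrywise, and $\circ$ is the entrywise product.

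\begin{quote}
\textbf{Message Passing.} For $j=1,\dots,K$:
\begin{enumerate}
\item Set $\tilde a_j=n^{-1/2}\,\tilde y\circ\psi_j(g_1,\dots,g_{j-1})$. Orthonormalize it against $a_1,\dots,a_{j-1}$ to get $a_j$.
\item Orthonormalize $X^\top a_j$ against $w_1,\dots,w_{j-1}$ to get $w_j$.
\item Set $g_j=(I-\Pi_j)Xw_j$, where $\Pi_j$ projects onto the span of $a_1,\dots,a_j$.
\end{enumerate}
Return $w=\sum_jm_jw_j/\|m\|$.
\end{quote}
If an orthonormalization degenerates, we take any unit vector orthogonal to the earlier ones. The running time is $O_K(nd)$.

\begin{lemma}[Warm Start at the Threshold]\label{lem:amp}
Fix $\lambda>1/e$ and $A\ge1$. Along any sequence of instances with
\[
t\to\infty,\qquad d\ge t^4,\qquad \nu\ge pt^4/2,\qquad \frac{n\,t^2\varphi(t)^2}{\nu d}\to\lambda,
\]
the returned unit vector satisfies $w\cdot v\ge A/t$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Put $\rho_j=w_j\cdot v$. It suffices to show that $t\rho_j=m_j+o_P(1)$ for each $j$. Let $\omega=\sqrt d/t$, which tends to infinity, and let $B=\sqrt{4+1/\nu}$, which bounds $|\tilde y_i|$. The hypotheses give
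\begin{equation}\label{eq:scales}
\sqrt{n/\nu}\,\varphi(t)\sim\sqrt\lambda\,\omega,\qquad
\frac{B^2\omega^2}{n}=O\Big(\frac{p^2t^2}{\nu}+\frac{p^2t^2}{\nu^2}\Big)=o(1).
\end{equation}

\emph{Step 1: Gaussian conditioning.}
Write $X=zv^\top+Z$ with $z=Xv$. The rows of $Z$ are independent standard Gaussians in $v^\perp$, and $Z$ is independent of $(z,\tilde y)$. Let $v,u_1,u_2,\dots$ be the Gram--Schmidt sequence of $v,w_1,w_2,\dots$, so that
\[
w_j=\rho_jv+\sum_{l\le j}c_{jl}u_l .
\]
Let $\Lambda_j$ project onto the span of $v,u_1,\dots,u_j$.

The run is determined by revealing $(z,\tilde y)$ and then $Z^\top a_1,Zu_1,Z^\top a_2,Zu_2,\dots$. Each query vector is a function of the past and is orthogonal to the earlier queries on its side. By rotation invariance, conditionally on the past, $\gamma_j=(I-\Lambda_{j-1})Z^\top a_j$ is standard Gaussian in the range of $I-\Lambda_{j-1}$. Likewise, $(I-\Pi_j)Zu_j$ is standard Gaussian in the range of $I-\Pi_j$.

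Add to the latter an independent standard Gaussian in the range of $\Pi_j$, and call the sum $\xi_j$. Then $\xi_1,\dots,\xi_K$ are i.i.d.\ $\cN(0,I_n)$, independent of $(z,\tilde y)$, and $(I-\Pi_j)Zu_j=(I-\Pi_j)\xi_j$. Consequently
\begin{align}
g_j&=(I-\Pi_j)\bar g_j,\quad\text{where }\ \bar g_j=\rho_jz+\sum_{l\le j}c_{jl}\xi_l,\label{eq:g}\\
X^\top a_j&=(a_j\cdot z)\,v+\sum_{l<j}(a_j\cdot\xi_l)\,u_l+\gamma_j.\label{eq:Xa}
\end{align}
We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
t\rho_j=m_j+o_P(1),\qquad \|g_j-\bar g_j\|=o_P(\omega).
\end{equation}
Assume this for all indices below $j$. For those indices, $(c_{ll'})$ is the Cholesky factor of $I-\rho\rho^\top$, so it tends to the identity in probability.

\emph{Step 2: Inner products.}
We claim that for $l,l'\le j$ and $k\le K$,
\begin{equation}\label{eq:ip}
\tilde a_l\cdot z=(m_l+o_P(1))\,\omega,\qquad \tilde a_l\cdot\xi_k=o_P(\omega),\qquad \tilde a_l\cdot\tilde a_{l'}=\one\{l=l'\}+o_P(1).
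\end{equation}
By~\eqref{eq:Y}, $\E[\tilde y_i^2\mid x_i]=1+H(x_i)/\nu$. So $M_i=|\tilde y_i|(1+z_i^2+\sum_k\xi_{k,i}^2)$ satisfies $\E M_i^2=O(1+pt^4/\nu)=O(1)$.

Define $\bar a_l$ like $\tilde a_l$, with $\bar g$ in place of $g$. Since $\psi_l$ is Lipschitz, the induction hypothesis and~\eqref{eq:scales} give $\|\tilde a_l-\bar a_l\|=o_P(B\omega/\sqrt n)=o_P(1)$. By Cauchy--Schwarz,
\[
|(\tilde a_l-\bar a_l)\cdot z|\le n^{-1/2}\|\tilde y\circ z\|\cdot o_P(\omega)=o_P(\omega),
\]
and the same holds with $\xi_k$ in place of $z$. It therefore suffices to prove~\eqref{eq:ip} for $\bar a$.

The three inner products are now sums over the i.i.d.\ rows $(z_i,\tilde y_i,\xi_{1,i},\dots,\xi_{K,i})$, evaluated at a random parameter $(\rho,c)$ of bounded dimension. We use the following standard bound~\cite[Example 19.7 and Corollary 19.35]{vdV98}. Suppose that functions $F_\vartheta$, $\vartheta\in[-1,1]^r$, satisfy $|F_\vartheta|\le M$ and $|F_\vartheta-F_{\vartheta'}|\le M\|\vartheta-\vartheta'\|$ pointwise. Then for i.i.d.\ $W_i$,
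\[
\E\sup_\vartheta\Big|\sum_{i\le n}\big(F_\vartheta(W_i)-\E F_\vartheta\big)\Big|\le C_r\sqrt{n\,\E M^2}.
\]
Apply this with a constant multiple of $M_i$ for the first two inner products, and of $BM_i$ for the third. Uniformly in $(\rho,c)$, the first two are within $O_P(1)=o_P(\omega)$ of their means. The third is within $O_P(B/\sqrt n)=o_P(1)$ of its mean.

It remains to compute the means for deterministic parameters with $t\rho\to m$ and $c\to I$. In the next display, $z$, $\xi_k$ and $\bar g$ refer to a single row. Under the probability density $z\one\{z\ge t\}\varphi(z)/\varphi(t)$, we have $z/t\to1$ in probability, so $\bar g$ converges in law to $G+m$. With~\eqref{eq:scales}, the three means are
\begin{align*}
\sqrt{n/\nu}\;\E[z\one\{z\ge t\}\psi_l(\bar g)]&=\sqrt{n/\nu}\,\varphi(t)\big(\E\psi_l(G+m)+o(1)\big)=(m_l+o(1))\,\omega,\\
\sqrt{n/\nu}\;\E[\xi_k\one\{z\ge t\}\psi_l(\bar g)]&=O\big(p\sqrt{n/\nu}\big)=O(\omega/t),\\
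\E[(1+\one\{z\ge t\}/\nu)\,\psi_l(\bar g)\psi_{l'}(\bar g)]&=\one\{l=l'\}+o(1).
\end{align*}
The last line uses $p/\nu\to0$ and the fact that, unconditionally, $\bar g$ converges in law to $G$. This proves~\eqref{eq:ip}. By its third part, the Gram--Schmidt matrix taking $(\tilde a_l)$ to $(a_l)$ tends to the identity. So the first two parts also hold for $a_l$.

\emph{Step 3: Closing the induction.}
By~\eqref{eq:Xa}, $X^\top a_j$ equals $m_j\omega v+\gamma_j$ plus a vector of norm $o_P(\omega)$. Projecting away from $w_1,\dots,w_{j-1}$ fixes $\gamma_j$ and moves $v$ by $O_P(1/t)$, so it preserves this description. Now $\gamma_j\perp v$, $\|\gamma_j\|=(1+o_P(1))\sqrt d$, and $\omega=o(\sqrt d)$. Normalizing gives $\rho_j=(m_j+o_P(1))/t$. Finally, by~\eqref{eq:g},
\[
\|g_j-\bar g_j\|\le\sum_{l\le j}\Big(|\rho_j|\,|a_l\cdot z|+\sum_{k\le j}|a_l\cdot\xi_k|\Big)=o_P(\omega).
\]
This proves~\eqref{eq:ind}.
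\end{proof}

Once $w\cdot v\ge\ell/t$, discarding the points with $w\cdot x<\ell$ removes most of the noise and keeps at least half of the rare class.

\begin{lemma}[Filtered Averaging]\label{lem:filter}
Let $t\ge10$, $d\ge t^4$, $0<\Delta\le t\varphi(t)/10$ and $\delta>0$. Let $w$ be a unit vector with $w\cdot v\ge\ell/t\ge0$. Let $\hat\mu$ be the average of $Yx\one\{w\cdot x\ge\ell\}$ over at least
\[
\frac{2d\,(\nu e^{-\ell^2/4}+p)}{\delta\Delta^2}
\]
fresh samples. With probability at least $1-2\delta$,
\[
\tan\theta(\hat\mu,v)\le\frac52\Big(\frac1t+\frac{\Delta}{\varphi(t)}\Big).
\]
The same holds, with $\ell=0$, for the average of $Yx$ without a filter.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator of the filter, and let $\mu=\E\hat\mu=\E[xH\chi]$. Given any value of $v\cdot x\ge t$, the Gaussian $w\cdot x$ has mean at least $\ell$. Hence $\mu\cdot v\ge\varphi(t)/2$. For a unit vector $u\perp v$, we have $|\mu\cdot u|\le\E[|u\cdot x|H]\le p\le\varphi(t)/t$.

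For any unit vector $u$, \eqref{eq:Y} and Cauchy--Schwarz give
\[
\E[Y^2(u\cdot x)^2\chi]\le2\nu e^{-\ell^2/4}+\E[(u\cdot x)^2H].
\]
The last term equals $p$ for $u\perp v$, and equals $t\varphi(t)+p\le2t^2p$ for $u=v$. Therefore
\[
\E\|\hat\mu-\mu\|^2\le\delta\Delta^2,\qquad \E(v\cdot(\hat\mu-\mu))^2\le\delta\Delta^2t^2/d\le\delta\,(\varphi(t)/10)^2 .
\]
By Markov's inequality, with probability at least $1-2\delta$, we have $\hat\mu\cdot v\ge\frac25\varphi(t)$, and the part of $\hat\mu$ orthogonal to $v$ has norm at most $\varphi(t)/t+\Delta$. All of these bounds also hold for $\chi=1$ and $\ell=0$.
\end{proof}

For $1\le a\le t/5$ and $\Delta=t\varphi(t)/(10a)$, the conclusion implies
\begin{equation}\label{eq:double}
\frac1{\cos\theta(\hat\mu,v)}\le1+\tan\theta(\hat\mu,v)\le\frac54+\frac{t}{4a}\le\frac t{2a}.
\end{equation}
So taking $a=\ell$ doubles the guaranteed correlation.

\subsection{Optimization}

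\begin{lemma}[Joint Refinement]\label{lem:opt}
Suppose we are given a unit vector $w$ and numbers $\hat t$ and $\sigma_0\le\min\{1/10,\,40/(1+|t|)\}$ such that $\tan\theta(w,v)\le\sigma_0/6$ and $|\hat t-t|\le\sigma_0/6$. Using $O(d/(\zeta\beta\eps))$ samples and $O(d)$ time per sample, we can find a halfspace $h$ with $\Pr[h\ne f]\le\eps'$, with probability at least $1-\zeta/10$.
\end{lemma}

\begin{proof}
After a reflection, assume $w=e_1$. Let $\tilde x=(1,x_2,\dots,x_d)$, so that $\E[\tilde x\tilde x^\top]=I$. For $b\in\R^d$, put $h_b(x)=\sign(x_1-b\cdot\tilde x)$. Then $f=h_{b^*}$ for $b^*=(t,-v_2,\dots,-v_d)/v_1$. With $\theta=\theta(w,v)$,
\[
\|b^*-te_1\|\le\tfrac12|t|\tan^2\theta+\tan\theta\le\tfrac56\sigma_0 .
\]
Thus the starting point $\hat te_1$ is within $\sigma_0$ of $b^*$.

Suppose $\|b-b^*\|\le\sigma_0$ and $|r|\le2\sigma_0$. The Gaussian $s=b\cdot\tilde x+r-t$ has mean at most $4\sigma_0$ in absolute value, and standard deviation at most $2\sigma_0\le1/5$. Since $|t|\sigma_0\le40$,
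\begin{equation}\label{eq:ratio}
\E\Big[\Big(\frac{\varphi(b\cdot\tilde x+r)}{\varphi(t)}\Big)^{\pm2}\Big]\le\E\,e^{2|ts|+s^2}=O(1).
\end{equation}
Similarly $\varphi(\hat t)=\Theta(\varphi(t))$. Integrating along the segment from $b^*$ to $b$, and using Cauchy--Schwarz with~\eqref{eq:ratio}, we get
\begin{equation}\label{eq:dis}
\Pr[h_b\ne f]=\E\,|\bar\Phi(b\cdot\tilde x)-\bar\Phi(b^*\cdot\tilde x)|=O(\varphi(t)\|b-b^*\|).
\end{equation}

\emph{One step.} Suppose $\|b-b^*\|\le\sigma\le\sigma_0$, and define
\[
g(x,y)=\frac{y\,\one\{|x_1-b\cdot\tilde x|\le2\sigma\}}{2\beta\,\varphi(x_1)}\;\tilde x .
\]
Let $R=(b-b^*)\cdot\tilde x$. Integrating over $y$ and $x_1$ gives
\[
\E[g\mid\tilde x]=\frac{\tilde x}{2}\int_{-2\sigma}^{2\sigma}\sign(r+R)\,dr=\tilde x\,\bar R,
\]
where $\bar R$ is $R$ clipped to $[-2\sigma,2\sigma]$. We have $\E[\tilde xR]=b-b^*$, $|R-\bar R|\le R^2/(8\sigma)$ and $\E R^4\le3\sigma^4$. By Bessel's inequality,
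\[
\|\E g-(b-b^*)\|\le\|R-\bar R\|\le\sqrt3\,\sigma/8\le\sigma/4 .
\]
By Cauchy--Schwarz and~\eqref{eq:ratio},
\[
\E\|g\|^2=\frac1{4\beta^2}\int_{-2\sigma}^{2\sigma}\E\Big[\frac{\|\tilde x\|^2}{\varphi(b\cdot\tilde x+r)}\Big]dr=O\Big(\frac{d\sigma}{\beta^2\varphi(t)}\Big).
\]
So the average $\hat g$ of $O(d/(\delta\beta^2\varphi(\hat t)\sigma))$ fresh copies is within $\sigma/4$ of $\E g$ with probability at least $1-\delta$. In that case $b-\hat g$ is within $\sigma/2$ of $b^*$.

\emph{Iteration.} Let $\sigma_k=2^{-k}\sigma_0$. Let $J\ge0$ be the least integer with $\sigma_J\le c\eps'/\varphi(\hat t)$, where $c$ is a small constant. For $k=0,\dots,J-1$, run one step with $\sigma=\sigma_k$ and $\delta=(\zeta/30)2^{-(J-k)/2}$. The failure probabilities sum to less than $\zeta/10$. Step $k$ uses $O(2^{-(J-k)/2}d/(\zeta\beta^2\eps'))$ samples, and these sum to $O(d/(\zeta\beta\eps))$. By~\eqref{eq:dis}, the last iterate has the required accuracy.
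\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Set $\lambda=(1+\zeta/2)/e$. Choose $A$ large and then $p_0$ small, both depending only on $\zeta$. Run Lemma~\ref{lem:bias}, and assume outcome (b).

Suppose first that $\hat p\ge p_0$. Put $\sigma_0=1/(10(1+\hat t))$. Since $c_0$ is small, $|\hat t-t|\le\sigma_0/6$. We have $\E[Yx]=\varphi(t)v$ and $\E\|Yx\|^2\le d/\beta^2$. So the normalized average $w$ of $O_\zeta(d/\beta^2)$ copies of $Yx$ has $\tan\theta(w,v)\le\sigma_0/6$ with probability at least $1-\zeta/10$. This cost is $O_\zeta(d/(\beta\eps))$, and Lemma~\ref{lem:opt} finishes this case.

Now suppose that $\hat p<p_0$, and let $o(1)$ refer to $p_0\to0$. Then $d\ge t^4$, and the ratios $\hat p/p$, $\bar p/p$, $\hat t/t$ and $\varphi(\hat t)/\varphi(t)$ are all $1+o(1)$. We compute each sample size in Lemma~\ref{lem:filter} from $\hat p$ and $\hat t$, and double it. Write $n^*=n^*(\bar p)$.

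\emph{Warm start.} If $\nu\ge\hat p\hat t^4$, run message passing on $\lceil\lambda\nu d/(\hat t\varphi(\hat t))^2\rceil$ samples. By~\eqref{eq:nstar}, this number is $(1+\zeta/2+o(1))n^*$. Lemma~\ref{lem:amp} holds along every admissible sequence, so for small $p_0$ the failure probability is uniformly below $\zeta/10$.

If instead $\nu<\hat p\hat t^4$, use Lemma~\ref{lem:filter} without a filter, with $\Delta=t\varphi(t)/(10A)$ and $\delta=\zeta/20$. This takes $O_\zeta(d/p)$ samples, and~\eqref{eq:double} applies with $a=A$. In both cases we obtain a unit vector $w$ with $w\cdot v\ge A/t$.

\emph{Doubling.} Start from $\ell=A$. While $\ell\le\hat t/6$, apply Lemma~\ref{lem:filter} with $\Delta=t\varphi(t)/(10\ell)$ and $\delta=1/\ell$, replace $w$ by $\hat\mu/\|\hat\mu\|$, and double $\ell$. By~\eqref{eq:double}, the invariant $w\cdot v\ge\ell/t$ holds throughout, except with probability $4/A$. The round at level $\ell$ costs
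\[
O\big(\ell^3e^{-\ell^2/4}\,n^*+\ell^3d/(pt^4)\big)
\]
samples. For large $A$, the total is at most $(\zeta/10)n^*+O(d/p)$, and $4/A\le\zeta/10$.

\emph{Finish.} Now $\ell\ge t/7$. One more application, with $\Delta=\varphi(t)/t$ and $\delta=\zeta/20$, gives $\tan\theta(w,v)\le5/t$. It costs $O_\zeta(t^4e^{-t^2/196}n^*+d/p)=o(n^*)+O_\zeta(d/p)$ samples. Lemma~\ref{lem:opt} now applies with $\sigma_0=35/\hat t$.

Since $1/p=O(\beta/\eps)$, the total number of samples is at most $(1+\zeta)n^*+O_\zeta(d/(\beta\eps))$. The failure probabilities sum to less than $\zeta$, and each sample is processed in time $O_\zeta(d)$.
\end{proof}

\begin{remark}\label{rem:general}
For arbitrary $d$, the theorem holds with $\max\{d,\lceil\log^3(1/\bar p)\rceil\}$ in place of $d$, up to a constant factor. After estimating the bias, append independent Gaussian coordinates. Delete them from $w$ before applying Lemma~\ref{lem:opt}; this can only reduce $\theta(w,v)$.

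Confidence $1-\delta$ costs the usual factor $O(\log(1/\delta))$. Run that many copies in parallel, with $\zeta=1/10$ and accuracy $\eps/3$. Stop as soon as some output has disagreement at most $2\eps'/3$ with the outputs of a majority of the copies, and return it.
\end{remark}

\section{SQ Lower Bound for Learning Gaussian Halfspaces with RCN}\label{sec:sq}

Let $\bar\Phi(t)=p$ and $\mathcal V=\{\pm d^{-1/2}\}^d$. For $v\in\mathcal V$, put $H_v(x)=\one\{v\cdot x\ge t\}$. For $S\subseteq\mathcal V$, let $H_S$ be the average of $H_v$ over $v\in S$. We write $\E_S$ for the expectation over independent uniform $v,v'\in S$. The Hermite expansion of a threshold function gives
\begin{equation}\label{eq:kernel}
\E_x[H_vH_{v'}]=p^2+\sum_{k\ge1}c_k^2\,(v\cdot v')^k,\qquad c_k=\frac{\varphi(t)\He_{k-1}(t)}{\sqrt{k!}},\qquad\sum_{k\ge1}c_k^2=p(1-p).
\end{equation}

\begin{fact}[Small-Set Expansion, {\cite[Section 9.5]{OD14}}]\label{fact:sse}
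Let $S\subseteq\{\pm1\}^d$ have density $\alpha$, and let $\rho\in[0,1]$. For independent uniform $s,s'\in\{\pm1\}^d$,
\[
\E\Big[\one_S(s)\one_S(s')\prod_i(1+\rho s_is_i')\Big]\le\alpha^{2/(1+\rho)}.
\]
\end{fact}

The main step is to show that any large set of targets has nearly the same average as the whole cube.

\begin{lemma}\label{lem:avg}
Let $d$ be large, $e^{-\sqrt d}\le p\le1/2$ and $1\le L\le d/\log(d/p)$. If $S\subseteq\mathcal V$ has density at least $e^{-L}$, then $\|H_S-H_{\mathcal V}\|^2=O(\varphi(t)^2L/d)$.
\end{lemma}

\begin{proof}
For uniform $v'\in\mathcal V$, the law of $v\cdot v'$ does not depend on $v\in\mathcal V$. Therefore
\[
M_k:=\E_S(v\cdot v')^k-\E_{\mathcal V}(v\cdot v')^k=\big\|\E_Sv^{\otimes k}-\E_{\mathcal V}v^{\otimes k}\big\|^2\ge0,
\]
and $\|H_S-H_{\mathcal V}\|^2=\sum_{k\ge1}c_k^2M_k$. We split this sum at $k_0=\lceil10\log(d/p)\rceil$.

For $k>k_0$, Hoeffding's inequality gives
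\[
M_k\le\E_S|v\cdot v'|^k\le2^{-k_0}+2e^{L-d/8}\le p^2/d .
\]
Since $\sum c_k^2\le1$, these terms contribute $O(\varphi(t)^2/d)$ in total.

Let $a=t^2+k_0$, so that $a=O(\log(d/p))=O(\sqrt d)$. By~\eqref{eq:He}, $c_k^2\le\varphi(t)^2a^{k-1}/k!$ for $k\le k_0$. As every $M_k$ is nonnegative,
\[
\sum_{k\le k_0}c_k^2M_k\le\frac{\varphi(t)^2}{a}\sum_{k\ge1}\frac{a^k}{k!}M_k=\frac{\varphi(t)^2}{a}\big(\E_Se^{a\,v\cdot v'}-\E_{\mathcal V}e^{a\,v\cdot v'}\big).
\]
With $\rho=\tanh(a/d)$, we have $e^{a\,v\cdot v'}=\cosh^d(a/d)\prod_i(1+\rho d\,v_iv_i')$. The product has mean $1$ under $\E_{\mathcal V}$. By Fact~\ref{fact:sse}, it has mean at most $e^{2\rho L}$ under $\E_S$. So the last display is at most
\[
\frac{\varphi(t)^2}{a}\,e^{a^2/(2d)}\big(e^{2aL/d}-1\big).
\]
This is $O(\varphi(t)^2L/d)$, because $a^2/d$ and $aL/d$ are bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
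Suppose that $u$ is below the stated bound. Draw the target direction $v$ uniformly from $\mathcal V$, and fix the randomness of the algorithm.

Every query can be written as $q=q_0(x)+q_1(x)Y$. By~\eqref{eq:Y}, its mean is $\E[q_0+q_1H_v]$ and its variance is at least $\nu\|q_1\|^2$. Our oracle returns the \emph{reference answer} $\E[q_0+q_1H_{\mathcal V}]$ whenever that is allowed, and the true mean otherwise. The reference answer is allowed unless $v$ lies in one of the two sets
\[
S_\pm=\big\{v:\ \pm\E[q_1(H_v-H_{\mathcal V})]>\sqrt{\nu/u}\,\|q_1\|\big\}.
\]
Let $L=\log(40Q)$. If one of these sets $S$ had density at least $e^{-L}$, then averaging over it, Cauchy--Schwarz and Lemma~\ref{lem:avg} would give
\[
\nu/u<\|H_S-H_{\mathcal V}\|^2=O\big(p^2\log(1/p)\log Q/d\big).
\]
For small $c$ this contradicts the bound on $u$.

Consider the run in which every answer is the reference answer. Its queries and its output $h$ do not depend on $v$. By a union bound, it is the actual run for all but a fraction $2Qe^{-L}=1/20$ of the targets.

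It remains to show that $h$ is accurate for few targets. Let $b=\one\{h=1\}$, and suppose that $S=\{v:\Pr[b\ne H_v]\le p/2\}$ has density $\alpha>0$. Then $\Var[b]\le3p/2$, and for $v\in S$,
\[
\mathrm{Cov}(b,H_v)=p(1-p)+\E[(b-H_v)(H_v-p)]\ge p(1-p)/2 .
\]
By~\eqref{eq:kernel}, $\Var[H_S]\le p(1-p)\,\E_S|v\cdot v'|$. Cauchy--Schwarz for $\mathrm{Cov}(b,H_S)$ now gives $\E_S|v\cdot v'|\ge1/12$. But $\E_S(v\cdot v')^2\le1/(\alpha d)$, so $\alpha\le144/d$. The algorithm thus succeeds with probability at most $1/20+144/d<1/10$, a contradiction.
\end{proof}

\section{Sharp Lower Bound for Low-Degree Prediction}\label{sec:ld}

We work under the hypotheses of Theorem~\ref{thm:ld}, with $D=\lfloor d^{1/20}\rfloor$. As $p_0\to0$, both $t$ and $d$ tend to infinity. All $o(1)$ terms refer to this limit and are uniform in $k\le D$.

Let $\mathbf x=(x_0,\dots,x_n)$. For $S\subseteq\{1,\dots,n\}$, let $\kappa_S$ be the joint cumulant of $(H_i)_{i\in S\cup\{0\}}$, taken over $w$ with $\mathbf x$ fixed. Write $\kappa_k=\kappa_{\{1,\dots,k\}}$, so that $\kappa_0=\E_wH_0$. The first lemma is the bound of~\cite{SW22}, applied conditionally on $\mathbf x$.

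\begin{lemma}\label{lem:dual}
Every predictor $F$ of label degree $D$ satisfies
\[
\E(F-H_0)^2\ge\E H_0-\sum_{k=0}^D\binom nk\nu^{-k}\,\E\kappa_k^2 .
\]
\end{lemma}

\begin{proof}
Let $U=\sum_{|S|\le D}\kappa_S\,\nu^{-|S|}\prod_{i\in S}(Y_i-H_i)$. Given $\mathbf x$ and $w$, the variables $Y_i-H_i$ are independent, with mean $0$ and variance $\nu$. Hence $\E U^2$ is the sum in the statement. Moreover, for $|T|\le D$,
\[
\E\Big[U\prod_{i\in T}Y_i\,\Big|\,\mathbf x\Big]
=\sum_{S\subseteq T}\kappa_S\,\E_w\prod_{i\in T\setminus S}H_i
=\E_w\Big[H_0\prod_{i\in T}H_i\Big]
=\E\Big[H_0\prod_{i\in T}Y_i\,\Big|\,\mathbf x\Big].
\]
The middle equality is the moment--cumulant formula, with partitions grouped by the block containing $0$. Given $\mathbf x$, the predictor $F$ is a linear combination of these monomials. So $\E[FH_0]=\E[FU]$, and
\[
\E(F-H_0)^2=\E H_0-2\E[FU]+\E F^2\ge\E H_0-\E U^2 .\qedhere
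\]
\end{proof}

The main estimate of this section is the following.

\begin{lemma}\label{lem:cumulant}
For $1\le k\le D$,
\[
\E\kappa_k^2\le8\,(k-1)!\,\big((e+o(1))\varphi(t)^2\big)^{k+1}\,t^{2k-2}\,d^{-k}+e^{-\Omega(d^{1/5})}.
\]
\end{lemma}

\begin{proof}
For $0\le i<i'\le k$, put $r_{ii'}=x_i\cdot x_{i'}/(\|x_i\|\|x_{i'}\|)$, and let $P=\binom{k+1}2$ be the number of such pairs. Put $t_i=t\sqrt d/\|x_i\|$. The vector $r$ is independent of $(t_i)$. Given $\mathbf x$, we have $H_i=\one\{z_i\ge t_i\}$ for standard normals $z_i$ with correlations $r_{ii'}$.

Let $\delta=d^{-2/5}$, and let $\mathcal G$ be the event that all $|r_{ii'}|\le\delta$ and all $|t_i/t-1|\le\delta$. By standard concentration, $\mathcal G$ fails with probability $e^{-\Omega(d^{1/5})}$. The formula for cumulants in terms of moments gives $|\kappa_k|\le(k+1)^{k+1}$. So the complement of $\mathcal G$ contributes $e^{-\Omega(d^{1/5})}$ to $\E\kappa_k^2$.

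From now on, fix $(t_i)$ in the allowed range. Let $\gamma$ be the measure $\cN(0,I_P/d)$ restricted to $[-\delta,\delta]^P$, without renormalization. Claim~\ref{clm:density} in Appendix~\ref{app:density} shows that on this cube the law of $r$ is at most $2\gamma$. It therefore suffices to bound $2\|\kappa_k\|_{L^2(\gamma)}^2$.

\emph{Step 1: Expansion over connected graphs.}
We use the tetrachoric series~\cite{Kib45}, and recall why it converges. On the complex polydisc $|r_{ii'}|<1/k$, the correlation matrix has positive definite real part, and hence so does its inverse. So each probability $\Pr[z_i\ge t_i\text{ for all }i\in S]$ extends holomorphically to the polydisc, and its Taylor series converges absolutely there.

On the Gaussian density, $\partial/\partial r_{ii'}$ acts as $\partial^2/\partial z_i\partial z_{i'}$. Also $\int_s^\infty\varphi^{(m)}=(-1)^m\He_{m-1}(s)\varphi(s)$ for $m\ge1$. The Taylor series is therefore $\sum_Gc_Gr^G$, over loopless multigraphs $G$ on $S$, where
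\[
c_G=\frac1{G!}\prod_{i\in S}\varphi(t_i)\He_{\deg_G(i)-1}(t_i).
\]
Here $G!$ is the product of the factorials of the edge multiplicities, and an isolated vertex contributes the factor $\bar\Phi(t_i)$ instead. The signs cancel because the degrees have an even sum. Each term factors over the components of $G$. By the moment--cumulant formula, $\kappa_k$ is thus the sum over \emph{connected} multigraphs on $\{0,\dots,k\}$. Write $\kappa_k=\sum_{j\ge0}K_j$, where $K_j$ collects those with $k+j$ edges.

\emph{Step 2: Comparison with a spanning tree.}
Put $\tau=(1+\delta)t$ and $\bar\varphi=\varphi((1-\delta)t)$. Since $\delta t^2=o(1)$, we have $\bar\varphi=(1+o(1))\varphi(t)$. Let $b_m=(\tau^2+m)^{m/2}$. By~\eqref{eq:He}, $|\He_m(t_i)|\le b_m$. Directly from the definition, $b_{m+1}\le\sqrt{e(\tau^2+m+1)}\,b_m$. For a tree $T$ on $\{0,\dots,k\}$, let
\[
B_T=\bar\varphi^{\,k+1}\prod_ib_{\deg_T(i)-1}.
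\]
Suppose that $G=T+E$, where $E$ is a multigraph with $j$ edges. Each extra edge raises two degrees, and no degree exceeds $k+j$. The multinomial theorem gives $1/G!\le1/E!\le P^j/j!$. Using $j!\ge(j/e)^j$, we obtain
\[
|c_G|\le B_T\,\frac{\big(eP(\tau^2+k+j)\big)^j}{j!}\le B_TW^j,\qquad W:=e^2P(\tau^2+k+1).
\]
Moreover, $\int r^{2G}d\gamma\le\delta^{2j}\int r^{2T}d\gamma\le\delta^{2j}d^{-k}$.

\emph{Step 3: Near-orthogonality.}
The measure $\gamma$ is invariant under changing the sign of any coordinate. So $r^G$ and $r^{G'}$ are orthogonal unless $G\equiv G'\pmod2$.

Fix a residue class, represented by a simple graph $G_0$. Its connected members with $k+j$ edges have the form $G_0+2M$, where the number of edges of $M$ is the same for all of them. That number is at most $j$, because $G_0+M$ is still connected. So the class has at most $P^j$ such members.

Apply Cauchy--Schwarz within each class. Each tree has at most $P^j$ extensions by $j$ edges, so Step 2 gives
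\[
\|K_j\|_{L^2(\gamma)}^2\le P^j\sum_Gc_G^2\int r^{2G}d\gamma\le(PW\delta)^{2j}\,d^{-k}\sum_TB_T^2 .
\]
Since $k$ and $\tau^2$ are $O(d^{1/20})$, we have $PW\delta=O(d^{1/4-2/5})\le1/2$. Summing over $j$ by the triangle inequality,
\[
2\|\kappa_k\|_{L^2(\gamma)}^2\le8\,d^{-k}\sum_TB_T^2 .
\]

\emph{Step 4: Counting trees.}
If $m_0+\dots+m_k=k-1$, there are $(k-1)!/\prod_im_i!$ trees with degrees $m_i+1$. Hence
\[
\sum_TB_T^2\le(k-1)!\,\bar\varphi^{\,2k+2}\,\tau^{2k-2}\Big(\sum_{m\ge0}\frac{(1+m/\tau^2)^m}{m!}\Big)^{k+1}.
\]
The inner series converges at $\tau^2=6$. By dominated convergence, it tends to $e$ as $\tau\to\infty$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
We bound the sum in Lemma~\ref{lem:dual}. With $\delta=d^{-2/5}$, the term $k=0$ is at most $\bar\Phi((1-\delta)t)^2+e^{-\Omega(d^{1/5})}=O(p^2)$.

For $k\ge1$, we use Lemma~\ref{lem:cumulant} and $\binom nk\le n^k/k!$. Since $n/\nu\le d/p^2=\exp(O(d^{1/20}))$, the additive error terms contribute at most $\exp(O(d^{1/10})-\Omega(d^{1/5}))\le p^2$ in total. The main terms contribute at most
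\[
O\Big(\frac{\varphi(t)^2}{t^2}\Big)\sum_{k\ge1}\Big((1+o(1))\,\frac{e\,n\,t^2\varphi(t)^2}{\nu d}\Big)^k\le O(p^2)\sum_{k\ge1}(1-\zeta/2)^k=O(p^2/\zeta),
\]
by~\eqref{eq:nstar} and $n\le(1-\zeta)n^*(p)$.
\end{proof}

\section{Conclusion}

For SQ algorithms and for low-degree predictors, the cost of learning a biased Gaussian halfspace with RCN is linear in the dimension. This settles the $\sqrt d$ gap left by~\cite{DDKWZ23}. For low-degree predictors the barrier lies at $(1-o(1))n^*$ or above, and when $\eta\gg p\log^2(1/p)$ a linear-time algorithm succeeds with $(1+\zeta)n^*$ samples.

Both lower bounds concern restricted models. The other question of~\cite{DDKWZ23}, whether a matching bound follows from a standard hardness assumption, remains open. We have not optimized the degree $d^{1/20}$, and we have not shown that a low-degree predictor itself succeeds just above $n^*$.

\appendix

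\section{Omitted Content from Section~\ref{sec:alg}}\label{app:bias}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Here $p$ is the bias from Definition~\ref{def:problem}. By~\eqref{eq:Y}, $\E Y=\Pr[f=1]$ and $\Var Y\le\nu+p$. Let $\alpha_j=c_0j^{-1/4}$. In round $j=1,2,\dots$, compute a median-of-means estimate $\mu_j$ of $\E Y$ from
\[
O\big((\nu+2^{-j})\,4^j\alpha_j^{-2}\log(20j^2/\zeta)\big)
\]
samples. If $p\le2^{2-j}$, this estimate is within $\alpha_j2^{-j}$ of $\E Y$ except with probability $\zeta/(20j^2)$.

Put $\hat p=\min\{\mu_j,1-\mu_j\}$, and name the labels so that $\hat p$ is the estimate of $\Pr[f=1]$. If $\hat p+\alpha_j2^{-j}\le\eps'$, output the constant $-1$. Otherwise, if $\hat p\ge2^{-j}$, output $\hat p$. Otherwise continue.

The condition $p\le2^{2-j}$ holds for $j=1$. If an accurate round $j$ continues, then $p\le2^{1-j}$, which is the condition for round $j+1$. So all rounds are accurate with probability at least $1-\zeta/10$, and we assume that they are.

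Then $\hat p$ is within $\alpha_j2^{-j}$ of both $p$ and $\Pr[f=1]$. In particular, a constant output disagrees with $f$ on mass at most $\eps'$. If $\hat p$ is output, then $p$ and $\Pr[f=1]$ lie in $(1\pm\alpha_j)\hat p$, and $\eps'\le(1+\alpha_j)\hat p$. Since $j\ge\log_2(1/\hat p)$, this gives (b).

The procedure stops at the latest when $2^{-j}\le\bar p/2$. As $d\ge\log^3(1/\bar p)$, the number of samples is
\[
O_\zeta\big((\nu+\bar p)\,\bar p^{-2}\log^{2/3}(1/\bar p)\big)=O_\zeta\big(n^*(\bar p)\log^{-1/3}(1/\bar p)+d/\bar p\big).
\]
If $\bar p$ is below a constant depending on $\zeta$, the first term is at most $(\zeta/10)n^*(\bar p)$. Otherwise it is $O_\zeta(d/\beta^2)$. Both $d/\beta^2$ and $d/\bar p$ are at most $d/(\beta\eps)$.
\end{proof}

\section{Omitted Content from Section~\ref{sec:ld}}\label{app:density}

\begin{claim}\label{clm:density}
Let $d$ be large, $1\le k\le d^{1/20}$, $\delta=d^{-2/5}$ and $P=\binom{k+1}2$. Let $r\in\R^P$ list the inner products of $k+1$ independent uniform unit vectors in $\R^d$. On $[-\delta,\delta]^P$, the density of $r$ is at most twice that of $\cN(0,I_P/d)$.
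\end{claim}

\begin{proof}
Let $R$ be the Gram matrix of the vectors. By the classical formula for a sample correlation matrix~\cite[Section 5.1]{Mui82}, the density of $r$ is
\[
\det(R)^{(d-k-2)/2}\prod_{j=1}^k\frac{\Gamma(d/2)}{\pi^{j/2}\,\Gamma((d-j)/2)} .
\]
Since $\Gamma(x)/\Gamma(x-a)\le x^a$, the product is at most $(d/(2\pi))^{P/2}$.

The matrix $R-I$ has trace zero and squared Frobenius norm $2\|r\|^2\le2P\delta^2$. Applying $\log(1+x)\le x-x^2/2+|x|^3/3$ to its eigenvalues gives $\log\det R\le-\|r\|^2+O(k^3\delta^3)$. Therefore
\[
\frac{d-k-2}{2}\log\det R\le-\frac d2\|r\|^2+O(k^3\delta^2+dk^3\delta^3)=-\frac d2\|r\|^2+O(d^{-1/20}),
\]
and the last error term is below $\log2$ for large $d$.
\end{proof}

\end{document}
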